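# PROPER PRIORS THAT REPRODUCE THE g-PRIOR FOR A MULTIPLE REGRESSION COEFFICIENT VECTOR WITH RANDOM NORMAL PREDICTORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A prior for regression coefficients is often made to depend on the observed design, as the g-prior does. We ask when such a prior is the conditional distribution, given the design, of a proper prior that does not involve the data. The $p\ge2$ predictors are jointly normal with unknown mean and covariance, and the sample size is fixed at $n+1$, with $n\ge p$.

The g-prior has this property if and only if $n>p$, and all priors that produce it are found. When $p<n<2p$, mixtures of g-priors are the only linearly invariant priors with the property. When $n\ge2p$ there are others, and the weak closure of the class is determined. For $n\ge2p$ one proper prior also produces the g-priors on any countable list of linear submodels, with design-free model probabilities. This bound cannot be lowered if the list contains a dense set of lines.

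*AMS Subject Classifications.* Primary 62C10; Secondary 62F15, 62J05.

*Key words and phrases:* Design-dependent prior, g-prior, random predictors, Wishart distribution, proper Bayes, invariance, scale mixture, strong inconsistency.

## 1. Introduction.

This paper concerns priors that are built from the observed predictors when those predictors are themselves a normal sample. Stein (1960) studied estimation in this model, and Baranchik (1973), Lin and Bodo (1973) and Takada (1979) gave minimax estimators. To obtain Bayes estimators, Lin and Bodo took

$$\beta\mid\sigma^2,g,A\ \sim\ N(0,\ g\sigma^2A^{-1}),\tag{1.1}$$

where $A$ is the centered cross-product matrix of the predictors, and placed a further prior on $g$. The prior (1.1) is now called the g-prior, after Zellner (1986). Its mixtures over $g$ are standard tools (Zellner and Siow, 1980; Liang et al., 2008).

The matrix $A$, however, is part of the data. In the joint law from which Lin and Bodo compute their posterior, $A$ given the parameters does not have the Wishart distribution that the model prescribes. They defend (1.1) by the argument of Jackson, Novick and Thayer (1971) that predictors may be treated as prior information. Dependence on the design is still held against such priors; see de Heide and Grünwald (2021).

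We ask whether the defense is needed. Call a design-dependent prior *realizable* if some proper, data-free prior on the parameters becomes that prior once the predictors have been observed. For $p\ge2$ normal predictors and a fixed sample size $n+1>p$, we prove the following.

- The prior (1.1) is realizable exactly when $n>p$. One realization takes $\beta=\sigma g^{1/2}\eta$, with $\eta$ multivariate $t$, and gives the predictors the precision matrix $I+\eta\eta'$.
- For $p<n<2p$ there is a converse: every realizable prior that is invariant under linear changes of the predictors is a mixture of g-priors. The converse fails as soon as $n\ge2p$.
- The value $n=2p$ is also the threshold for realizing g-priors on all countable lists of linear submodels.

The closest earlier work is that of Kiefer and Schwartz (1965). They introduced priors with precision $I+\eta\eta'$, and a device for removing unknown means, to show that certain classical tests are Bayes. We use both ideas. To our knowledge it has not been noticed that their prior induces (1.1), and the converses and thresholds are new. The use of triangular factors against fully invariant inferences follows Eaton and Sudderth (1999), who treated prediction under a transitive group. Our converse resembles the characterization of normal scale mixtures by Schoenberg (1938), but it holds in a fixed dimension.

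The problem is stated in Section 2, and invariant priors are described in Section 3. Theorem 4.4 finds all realizations of (1.1). Theorem 5.1 treats general invariant priors, and Theorem 6.1 treats submodels. Section 7 restores the means and derives consequences for estimation. Open points are collected in Section 8.

## 2. Formulation of the Problem.

We observe $n+1$ independent pairs $(X_i^{(1)},X_i^{(2)})$ with

$$X_i^{(2)}\sim N_p(\mu^{(2)},\Sigma_{22}),\qquad X_i^{(1)}\mid X_i^{(2)}\sim N(\alpha+\beta'X_i^{(2)},\ \sigma^2).$$

All parameters are unknown, and $n\ge p\ge2$ throughout. Put

$$\theta=\beta/\sigma,\qquad K=\Sigma_{22}^{-1},\qquad A=\sum_{i=1}^{n+1}(X_i^{(2)}-\bar X^{(2)})(X_i^{(2)}-\bar X^{(2)})'.$$

Let $\mathcal P$ be the cone of positive definite $p\times p$ matrices, and write $e(K,A)=\exp(-\frac12\operatorname{tr}KA)$. Given the parameters, $A$ has the Wishart density

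$$c_n\,|K|^{n/2}\,|A|^{(n-p-1)/2}\,e(K,A),\qquad A\in\mathcal P.\tag{2.1}$$

A *design-dependent prior* is a Markov kernel $Q(d\theta\mid A)$. A probability measure $\Pi$ for $(\theta,K)$ on $\mathbb R^p\times\mathcal P$ *realizes* $Q$ if, when $(\theta,K)\sim\Pi$ and $A$ is then drawn from (2.1), the conditional law of $\theta$ given $A$ is $Q(\cdot\mid A)$. The remaining parameters are added in Section 7.

For a Borel set $E\subset\mathbb R^p$ define

$$m_E(A)=\int 1_E(\theta)\,|K|^{n/2}e(K,A)\,d\Pi,\qquad m=m_{\mathbb R^p}.$$

These functions are finite and continuous on $\mathcal P$. The marginal density of $A$ is $c_n|A|^{(n-p-1)/2}m(A)$. Thus $\Pi$ realizes $Q$ if and only if, for every $E$,

$$m_E(A)=m(A)\,Q(E\mid A)\quad\text{for almost all }A.\tag{2.2}$$

Suppose $\Pi$ realizes $Q$ and $D\ge0$ is independent of $(\theta,K)$. Then the law of $(D^{1/2}\theta,K)$ realizes the corresponding scale mixture of $Q$. We use this fact without further comment.

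## 3. Transformations Leaving the Problem Invariant.

A nonsingular change of predictors $X_i^{(2)}\to CX_i^{(2)}$ induces

$$A\to CAC',\qquad\theta\to C'^{-1}\theta,\qquad K\to C'^{-1}KC^{-1}.$$

We call $Q$ *invariant* if $\theta\to C'^{-1}\theta$ carries $Q(\cdot\mid A)$ to $Q(\cdot\mid CAC')$ for all $A$ and $C$.

Write $A=U'U$, with $U$ upper triangular and with positive diagonal. Then $Q$ is invariant exactly when $U\theta$ has the same spherically symmetric law $Q(\cdot\mid I)$ for every $A$. An invariant prior is therefore specified by its *radial law*, the law of

$$T=\theta'A\theta.$$

For real $k>0$, let $\mathcal T_k$ be the class of laws of $D\chi_k^2$ with $D\ge0$. Here and below, the factors in such a product are independent. The g-prior has $T=g\chi^2_p$. Hence $\mathcal T_p$ corresponds to the mixtures of g-priors, with $g=0$ allowed.

Let $W=\tilde U'\tilde U$ be the same factorization of a matrix with density (2.1) at $K=I$. By Bartlett's decomposition the entries of $\tilde U$ are independent and $\tilde u_{jj}^2\sim\chi^2_{n-j+1}$. Factor $K^{-1}=\Lambda'\Lambda$ in the same way. Then under any prior

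$$U\theta=\tilde U\xi,\qquad \xi=\Lambda\theta,\qquad \tilde U\text{ independent of }(\theta,K).\tag{3.1}$$

## 4. A Class of Proper Priors for β.

Let $\mathcal L$ be the class of finite functions on $\mathcal P$ of the form $\int e(K,A)\,\nu(dK)$, where $\nu$ is a nonnegative measure on the closure of $\mathcal P$. Three lemmas precede the main result. The first collects standard facts on Laplace transforms and is given without proof. The second is a case of a theorem of Gindikin (1975).

**LEMMA 4.1.** A function in $\mathcal L$ determines its measure. The class $\mathcal L$ is closed under products and under finite pointwise limits of sequences.

**LEMMA 4.2.** Let $C$ be orthogonal, and let $u_1(A),\dots,u_p(A)$ be the diagonal entries of the triangular factor of $C'AC$. Put $h=\prod_j u_j^{-s_j}$. Then

i) $h\in\mathcal L$ if $s_j\ge p-j$ for all $j$, and

ii) $Eh(W)<\infty$ if $s_j<n-j+1$ for all $j$.

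**PROOF.** We may take $C=I$. Let $A_j$ be the leading $j\times j$ block of $A$. For $t>0$, a triangular substitution gives

$$\int_{\mathbb R^j}|x_j|^{t-1}\exp(-\tfrac12x'A_jx)\,dx=\text{const}\cdot(u_1\cdots u_{j-1})^{-1}u_j^{-t}.$$

So $(u_1\cdots u_{j-1})^{-1}u_j^{-t}\in\mathcal L$, and by Lemma 4.1 this also holds for $t=0$. Multiplying over $j$, with $t=s_j-p+j$, proves i). Bartlett's decomposition gives ii). ∎

**LEMMA 4.3.** Let $Q(\cdot\mid A)$ have a density $q(\theta\mid A)$, continuous in $(\theta,A)$, with respect to Lebesgue measure on a subspace $V$. For $V=\{0\}$ this measure is the unit mass.

i) If $\Pi$ realizes $Q$, then $m(\cdot)\,q(\theta\mid\cdot)\in\mathcal L$ for every $\theta\in V$.

ii) Suppose that $h>0$, $Eh(W)<\infty$, and $h(\cdot)\,q(\theta\mid\cdot)\in\mathcal L$ for every $\theta\in V$. Then $Q$ is realized by a prior for which $K-I$ is nonnegative definite and $m(A)=h(A)e(I,A)/Eh(W)$.

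**PROOF.** For i), let $E$ be a ball in $V$ centered at $\theta$. Both sides of (2.2) are continuous, so $m\,Q(E\mid\cdot)=m_E\in\mathcal L$. Divide by the volume of $E$, shrink $E$, and apply Lemma 4.1.

For ii), let $\nu_\theta$ be the measure of $h\,q(\theta\mid\cdot)$. It is measurable in $\theta$, by a monotone class argument applied to the functions $e(\cdot,A)$. Let $\Pi$ be the image of

$$|I+K_1|^{-n/2}\,\nu_\theta(dK_1)\,d\theta\,/\,Eh(W)$$

under $K=I+K_1$. Then $m_E(A)=h(A)e(I,A)Q(E\mid A)/Eh(W)$, which gives (2.2). Integrating $m$ against $c_n|A|^{(n-p-1)/2}dA$ shows that $\Pi$ has mass one. ∎

**THEOREM 4.4.** Fix $g>0$. The prior $\theta\mid A\sim N(0,gA^{-1})$ is realizable if and only if $n>p$. In that case $\Pi$ realizes it if and only if

$$K=K_0+\theta\theta'/g,\tag{4.1}$$

where $K_0$ has an arbitrary distribution on $\mathcal P$, and $\theta$ given $K_0$ has the multivariate $t$ density proportional to

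$$(1+\theta'K_0^{-1}\theta/g)^{-n/2}.\tag{4.2}$$

Consequently every mixture of g-priors is realizable when $n>p$.

**PROOF.** Let $n>p$, so that (4.2) is integrable. Under (4.1),

$$|K|=|K_0|\,(1+\theta'K_0^{-1}\theta/g).$$

Hence (4.2) cancels the dependence on $\theta$ of the factor $|K|^{n/2}$ in (2.1). The density of $(\theta,A)$ given $K_0$ is therefore proportional to

$$|A|^{(n-p-1)/2}\,e(K_0,A)\,\exp(-\theta'A\theta/2g).$$

Thus $\theta$ given $(A,K_0)$ is $N(0,gA^{-1})$, and the same is true given $A$ alone.

Conversely, let $n\ge p$ and let $\Pi$ realize the prior. Lemma 4.3 i) at $\theta=0$ gives a nonzero measure $\nu$ with

$$(2\pi g)^{-p/2}|A|^{1/2}m(A)=\int e(K_0,A)\,\nu(dK_0).$$

By (2.2),

$$m_E(A)=\int_E\int e(K_0+\theta\theta'/g,\ A)\,\nu(dK_0)\,d\theta .$$

By uniqueness of the transform, $\Pi$ is the image under (4.1) of

$$|K_0+\theta\theta'/g|^{-n/2}\,d\theta\,\nu(dK_0).$$

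If $K_0$ is singular, the determinant is a quadratic form in $\theta$, and the integral over $\theta$ is infinite by homogeneity. If $K_0\in\mathcal P$, that integral is finite only when $n>p$. Since $\Pi$ has mass one, $n>p$ and $\nu$ is concentrated on $\mathcal P$. This gives (4.2). ∎

The theorem shows what (1.1) asserts about the population. Let $\rho$ be the population multiple correlation, and put $z=\theta'K_0^{-1}\theta/g$. In every realization,

$$\frac{\rho^2}{1-\rho^2}=\theta'K^{-1}\theta=\frac{gz}{1+z}\ \sim\ g\cdot\operatorname{Beta}\Big(\frac p2,\frac{n-p}2\Big).$$

In particular, a fixed $g$ assigns probability one to $\rho^2<g/(1+g)$.

## 5. Realizable Invariant Priors.

We now ask which other invariant priors are realizable. Put

$$\ell=n-p+1,\qquad k^*=\max(p,\ell).$$

Note that $\ell>p$ exactly when $n\ge2p$.

**THEOREM 5.1.** Let $Q$ be an invariant prior with radial law $\tau$.

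i) If $n=p$, then $Q$ is realizable only when it is the point mass at zero.

ii) If $p<n<2p$, then $Q$ is realizable if and only if it is a mixture of g-priors.

iii) If $n\ge2p$, then $Q$ is realizable when $\tau\in\mathcal T_k$ for some real $k<\ell$, and only when $\tau\in\mathcal T_\ell$. The weak closure of the class of realizable radial laws is $\mathcal T_\ell$.

iv) If $\tau$ is the law of $g\chi^2_k$, with $g>0$ and $k>p$, then $Q$ is realizable if and only if $n>p+k-1$.

The proof rests on the five lemmas below.

**LEMMA 5.2.**

i) The class $\mathcal T_k$ is weakly closed and increases with $k$.

ii) If $Y$ is a chi-square or beta variable, the law of $DY$ determines the law of $D\ge0$. The same holds when $D$ is governed by a finite measure.

iii) If $B\sim\operatorname{Beta}(a,b)$ and $x,y\ge1$, then $E[x(1-B)+yB]^{-(a+b)}=x^{-b}y^{-a}$.

**PROOF.** If $D_j\chi^2_k$ converges in law, then the $D_j$ are tight, which gives closedness. Monotonicity follows from

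$$\chi^2_k\overset d=\chi^2_{k'}\cdot\operatorname{Beta}(k/2,(k'-k)/2),\qquad k<k'.\tag{5.1}$$

For ii), note that $P(DY=0)=P(D=0)$. Moreover $EY^{iu}$ is a ratio of gamma functions with no real zero, so $Y$ can be cancelled from the characteristic function of $\log DY$.

For iii), let $G$ be a gamma variable of shape $a+b$, independent of $B$. Then $GB$ and $G(1-B)$ are independent gamma variables of shapes $a$ and $b$. Both sides of iii) equal $E\exp\{-(x-1)G(1-B)-(y-1)GB\}$. ∎

For $\xi$ independent of $\tilde U$, put $s=\|\xi\|^2$, $t=\xi_p^2$ and $w=\tilde U\xi$. We say that $(s,t)$ *produces* $(\|w\|^2,w_p^2)$.

**LEMMA 5.3.** For $a,b\ge0$,

$$E\big[\exp\{-\tfrac a2(\|w\|^2-w_p^2)-\tfrac b2w_p^2\}\mid\xi\big]=(1+as)^{-n/2}\Big(\frac{1+at}{1+bt}\Big)^{\ell/2}.\tag{5.2}$$

The laws of $(s,t)$ and of $(\|w\|^2,w_p^2)$ determine each other.

**PROOF.** Given $\xi$, we have $\|w\|^2\sim s\chi^2_n$ and $w_p^2\sim t\chi^2_\ell$. Also $w_p$ is independent of $(w_1,\dots,w_{p-1})$, because they involve different rows of $\tilde U$. The left side of (5.2) therefore has the form $\phi(a)(1+bt)^{-\ell/2}$. Setting $b=a$ identifies $\phi$.

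It remains to recover the law of $(s,t)$. Fix $a$. As a function of $b$, the expectation of (5.2) is the Laplace transform of $t\chi^2_\ell$ when $t$ is governed by the finite measure

$$F\mapsto E[(1+as)^{-n/2}(1+at)^{\ell/2};\ t\in F].$$

Lemma 5.2 ii) recovers this measure, and hence $E[(1+as)^{-n/2};\,t\in F]$ for all $a$ and $F$. A second application, now with $\chi^2_n$, recovers the law of $s$ on each event $\{t\in F\}$. ∎

**LEMMA 5.4.** Let $n>p$. Take independent variables

$$t^*\sim\operatorname{Beta}\Big(\frac12,\frac{\ell-1}2\Big),\qquad B\sim\operatorname{Beta}\Big(\frac{p-1}2,\frac\ell2\Big),$$

and put $s^*=t^*+(1-t^*)B$. Then

i) $(s^*,t^*)$ produces $(\|z\|^2,z_p^2)$, where $z\sim N(0,I_p)$;

ii) as $\varepsilon\downarrow0$, the law of $s^*$ given $t^*/s^*>1-\varepsilon$ converges weakly to $\operatorname{Beta}(p/2,(\ell-p)/2)$ if $\ell>p$, and to the point mass at $1$ if $\ell\le p$.

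**PROOF.** We have $1+as^*=(1+at^*)(1-B)+(1+a)B$ and $p-1+\ell=n$. By Lemma 5.2 iii), averaging (5.2) over $B$ gives

$$(1+a)^{-(p-1)/2}(1+bt^*)^{-\ell/2}.$$

Averaging this over $t^*$ gives $(1+a)^{-(p-1)/2}(1+b)^{-1/2}$, which proves i).

The density of $(s^*,t^*)$ on $0<t<s<1$ is proportional to

$$t^{-1/2}(s-t)^{(p-3)/2}(1-s)^{\ell/2-1}(1-t)^{-p/2}.$$

The density of $s^*$ given $t^*/s^*=x$ is therefore proportional to

$$s^{p/2-1}(1-s)^{\ell/2-1}(1-xs)^{-p/2}.$$

As $x\uparrow1$ this increases to $s^{p/2-1}(1-s)^{(\ell-p)/2-1}$. If $\ell>p$, the limit is integrable and is the stated beta kernel. If $\ell\le p$, the total mass tends to infinity, while the mass of $(0,s_0)$ stays bounded for each $s_0<1$. Averaging the conditional laws over $x>1-\varepsilon$ proves ii). ∎

**LEMMA 5.5.** Suppose that $\xi$ is independent of $\tilde U$ and that $w=\tilde U\xi$ is spherically symmetric. If $n>p$, the law of $T=\|w\|^2$ belongs to $\mathcal T_{k^*}$. If $n=p$, then $\xi_1=\dots=\xi_{p-1}=0$ almost surely.

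**PROOF.** Since $w=0$ exactly when $\xi=0$, we may condition on $\xi\ne0$ and assume $T>0$. Let $n>p$. By spherical symmetry,

$$\chi^2_p\cdot(\|w\|^2,w_p^2)\ \overset d=\ T\cdot(\|z\|^2,z_p^2).$$

Indeed, both sides have the law of $\chi^2_pT\cdot(1,\omega_p^2)$, with $\omega$ uniform on the unit sphere. The left side is produced by $\chi^2_p\cdot(s,t)$, and the right side by $T\cdot(s^*,t^*)$. Lemma 5.3 now gives

$$\chi^2_p\cdot(s,t)\ \overset d=\ T\cdot(s^*,t^*).\tag{5.3}$$

Condition both sides on the event that the second coordinate exceeds $1-\varepsilon$ times the first. This event has positive probability and does not involve the multipliers. Hence the law of $Ts^*_\varepsilon$ is in $\mathcal T_p$, where $s^*_\varepsilon$ has the conditional law of Lemma 5.4 ii).

Let $\varepsilon\downarrow0$, and recall that $\mathcal T_p$ is closed. If $\ell\le p$, the law of $T$ is in $\mathcal T_p$. If $\ell>p$, let $B_0\sim\operatorname{Beta}(p/2,(\ell-p)/2)$. Then for some $D$, by (5.1),

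$$TB_0\overset d=D\chi^2_p\overset d=D\chi^2_\ell B_0.$$

Cancelling $B_0$ gives $T\overset d=D\chi^2_\ell$.

If $n=p$, then $\ell=1$, and (5.2) shows that the constant pair $(1,1)$ produces $(\|z\|^2,z_p^2)$. So (5.3) holds with $s^*=t^*=1$, and $s=t$ almost surely. ∎

**LEMMA 5.6.** Let $r>0$ and $N\ge p$, and let $f$ be a positive function on $\mathcal P$. Suppose that $f(A)(c'Ac)^r$ belongs to $\mathcal L$ for every $c$ in a nonempty open subset $O$ of the unit sphere. If

$$\int f(A)\,|A|^{(N-p-1)/2}\,dA<\infty,\tag{5.4}$$

then $N>2(p-1+r)$.

**PROOF.** Below, $a_1,a_2,\dots$ are positive constants that do not depend on $c$ or $L$. Let $\nu_c$ be the measure of $f(A)(c'Ac)^r$. Since

$$(c'Ac)^{-r}=a_1\int_0^\infty e(tcc',A)\,t^{r-1}dt,$$

we have $f\in\mathcal L$. For each $c\in O$, its measure $\nu$ is the image of $a_1t^{r-1}dt\,\nu_c(dK_0)$ under $K=K_0+tcc'$. By (2.1), condition (5.4) says that

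$$\int|K|^{-N/2}\,\nu(dK)<\infty.\tag{5.5}$$

Choose $M>0$ with $\nu\{\operatorname{tr}K\le M\}>0$. This mass is at most $a_1r^{-1}M^r\,\nu_c\{\operatorname{tr}K_0\le M\}$. Hence $\nu_c\{\operatorname{tr}K_0\le M\}\ge a_2$. For $L\ge2M$, the set

$$S(c,L)=\{K_0+tcc':\ K_0\text{ nonnegative definite},\ \operatorname{tr}K_0\le M,\ L\le t\le2L\}$$

therefore satisfies $\nu(S(c,L))\ge a_3L^r$.

Let $K\in S(c,L)$. Its largest eigenvalue $\lambda$ is at least $L$, and its other eigenvalues are at most $M$. So $K$ belongs to

$$S(L)=\{K:\ L\le\operatorname{tr}K\le3L,\ |K|\le3LM^{p-1}\}.$$

Let $v$ be a unit eigenvector for $\lambda$, and let $P$ project onto $c^\perp$. Then $\lambda Pv=PK_0v$, so $\|Pv\|\le M/L$. For a given $K$, the set of $c$ with $K\in S(c,L)$ thus has surface measure at most $a_4L^{-(p-1)}$.

Integrating $\nu(S(c,L))$ over $c\in O$ now gives $\nu(S(L))\ge a_5L^{p-1+r}$. Hence

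$$\int_{\operatorname{tr}K\ge L}|K|^{-N/2}\,\nu(dK)\ \ge\ a_6\,L^{p-1+r-N/2}.$$

By (5.5) the left side tends to zero as $L\to\infty$. The exponent on the right must therefore be negative. ∎

**PROOF OF THEOREM 5.1.** If $\Pi$ realizes $Q$, then $U\theta$ has the spherical law $Q(\cdot\mid I)$. By (3.1), Lemma 5.5 applies. This proves the necessity statements in ii) and iii).

For $n=p$, the lemma shows that the first $p-1$ coordinates of $K^{-1}\theta=\Lambda'\xi$ vanish. The same argument with the predictors reordered shows that the last coordinate vanishes. Thus $\theta=0$, which proves i).

Sufficiency in ii), and in iii) when $k\le p$, follows from Theorem 4.4 and Lemma 5.2 i). Now let $k>p$ and $r=(k-p)/2$. The prior with radial law $\chi^2_k$ has density

$$q(\theta\mid A)=\text{const}\cdot|A|^{1/2}(\theta'A\theta)^r\,e(\theta\theta',A).\tag{5.6}$$

Take $h=|A|^{-k/2}$. For $\theta\neq0$, choose an orthogonal $C$ with first column $\theta/\|\theta\|$. Then $h\,q(\theta\mid\cdot)$ is a constant multiple of

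$$u_1^{-(p-1)}(u_2\cdots u_p)^{-(k-1)}\,e(\theta\theta',A),$$

which is in $\mathcal L$ by Lemmas 4.1 and 4.2. At $\theta=0$ it is the zero function. If $k<\ell$, then $Eh(W)<\infty$, and Lemma 4.3 ii) realizes (5.6). Scale mixing completes the sufficiency statements in iii) and iv). The closure statement follows because $\mathcal T_\ell$ is closed and $D\chi^2_k\to D\chi^2_\ell$ in law as $k\uparrow\ell$.

For necessity in iv), suppose that (5.6) is realizable. By i), $n>p$. Apply Lemma 4.3 i) at $\theta=\varepsilon c$, divide by $\varepsilon^{2r}$, and let $\varepsilon\downarrow0$. This shows that $f=m|A|^{1/2}$ satisfies $f(A)(c'Ac)^r\in\mathcal L$ for every unit vector $c$. Condition (5.4) holds with $N=n-1$. Lemma 5.6 then gives $n>p+k-1$. ∎

An invariant prior outside $\mathcal T_{k^*}$ has a defect that can be stated in sampling terms. It is strongly inconsistent in the sense of Stone (1976).

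**COROLLARY 5.7.** Let $n>p$, and let $Q$ be invariant with radial law outside $\mathcal T_{k^*}$. There is a bounded continuous function $F$ such that

$$\int F(U\theta)\,Q(d\theta\mid A)=0\ \text{ for all }A,\qquad E_K\,F(U\theta)\ge1\ \text{ for all }(\theta,K).$$

**PROOF.** The laws of $\tilde U\xi$, with $\xi$ independent of $\tilde U$, form a convex set. This set is weakly closed, since $\|\tilde U\xi\|^2\overset d=\|\xi\|^2\chi^2_n$ makes the $\xi$ tight along any convergent sequence. By Lemma 5.5 it does not contain $Q(\cdot\mid I)$. Separate the two by a bounded continuous function, normalize it, and use (3.1). ∎

The nonlocal priors of Johnson and Rossell (2010), when built on the quadratic form $\theta'A\theta$, illustrate these results.

- The first-order moment prior has $T=g\chi^2_{p+2}$. It is realizable exactly when $n\ge2p+2$.
- The inverse moment prior has $P(T\le x)$ vanishing faster than every power of $x$ as $x\downarrow0$. Every law in $\mathcal T_k$ has $P(T\le x)\ge\text{const}\cdot x^{k/2}$ near zero. This prior is therefore never realizable, and Corollary 5.7 applies to it for every $n>p$.

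## 6. Priors on Submodels.

Let $\mathcal V$ be a finite or countable list of subspaces of $\mathbb R^p$, with probabilities $\pi_V>0$ that do not depend on the design. Let $Q_V(\cdot\mid A)$ be the g-prior on $V$, whose density is proportional to $\exp(-\theta'A\theta/2g_V)$.

We call the list *jointly realizable* if there is a proper prior for $(V,\theta,K)$ under which $P(V\mid A)=\pi_V$ and $\theta$ given $(V,A)$ has law $Q_V(\cdot\mid A)$. By Bayes' formula, this holds exactly when the $Q_V$ have realizations with a common function $m$.

**THEOREM 6.1.**

i) Every nested list is jointly realizable if $n>p$.

ii) Every list is jointly realizable if $n\ge2p$.

iii) Suppose that $\mathcal V$ contains lines whose directions are dense in some nonempty open subset of the unit sphere. Then $\mathcal V$ is jointly realizable only if $n\ge2p$.

Parts i) and ii) remain true when each $g_V$ is given a proper prior.

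**PROOF.** By rescaling, take $g_V=1$. Let $\dim V=j$, and let $C$ be an orthogonal matrix whose first $j$ columns span $V$. The density of $Q_V$ is

$$q_V(\theta\mid A)=(2\pi)^{-j/2}\,u_1\cdots u_j\;e(\theta\theta',A).\tag{6.1}$$

In case i), one $C$ serves for the whole list. Take $h=\prod_iu_i^{-(p-i+1)}$. By Lemma 4.2, $hq_V(\theta\mid\cdot)\in\mathcal L$ for all $V$ and $\theta$, and $Eh(W)<\infty$ when $n>p$.

In case ii), take $h=|A|^{-p/2}$, which equals $\prod_iu_i^{-p}$ for every $C$. In $hq_V$ each $u_i^{-1}$ has exponent at least $p-1$, so again $hq_V(\theta\mid\cdot)\in\mathcal L$. Here $Eh(W)<\infty$ when $p<n-p+1$.

In both cases Lemma 4.3 ii) gives realizations with a common $m$. Scale mixing does not change $m$.

In case iii), Lemma 4.3 i) at $\theta=0$ gives $m(A)(c'Ac)^{1/2}\in\mathcal L$ for each listed direction $c$. By Lemma 4.1 this extends to an open set of directions. Lemma 5.6, with $f=m$, $r=\frac12$ and $N=n$, gives $n>2p-1$. ∎

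In particular, the usual g-prior analysis of all $2^p$ subsets of the predictors is jointly realizable whenever $n\ge2p$.

## 7. Bayes Estimators for α and β.

Let $G$ be a $\sigma$-finite, data-free prior for $(\alpha,\sigma^2,g)$. By the *conditional analysis* we mean the one that treats the predictors as constants and combines $G$ with (1.1).

Let $n>p$. Define a prior $\Pi_G$ on all the parameters as follows. Draw $\eta$, independently of $(\alpha,\sigma^2,g)$, from the density proportional to $(1+\eta'\eta)^{-n/2}$. Then put

$$\beta=\sigma g^{1/2}\eta,\qquad\Sigma_{22}=(I+\eta\eta')^{-1},\qquad\mu^{(2)}\mid\eta\sim N\Big(0,\frac{I-\Sigma_{22}}{n+1}\Big).$$

This prior does not involve the data, and it is proper whenever $G$ is.

**THEOREM 7.1.** Let $n>p$.

i) Whenever the conditional analysis gives a proper posterior for $(\alpha,\beta,\sigma^2,g)$, that posterior is also the posterior under $\Pi_G$ given the whole sample.

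ii) If $G$ is proper, the Bayes estimator of the conditional analysis for the loss

$$\sum_{i=1}^{n+1}\big[(\hat\alpha-\alpha)+(\hat\beta-\beta)'X_i^{(2)}\big]^2\big/\sigma^2\tag{7.1}$$

is proper Bayes and admissible in the problem with random predictors.

The means are handled by the following lemma, which is the device of Kiefer and Schwartz (1965).

**LEMMA 7.2.** Suppose that $\Pi$ realizes $Q$ and that $K-I$ is nonnegative definite. Given $(\theta,K)$, let $\mu^{(2)}$ be $N(0,(I-K^{-1})/(n+1))$. Then the law of $\theta$ given all the $X_i^{(2)}$ is $Q(\cdot\mid A)$.

**PROOF.** Given $(\theta,K)$, the mean $\bar X^{(2)}$ is independent of the centered predictors. Its law is $N(0,I/(n+1))$, which is free of $(\theta,K)$. The likelihood of the centered predictors depends on them only through $A$. ∎

**PROOF OF THEOREM 7.1.** By Theorem 4.4 with $K_0=I$, and by Lemma 7.2, $\eta$ given the predictors is $N(0,A^{-1})$. The conditional prior of $(\alpha,\beta,\sigma^2,g)$ given the predictors is thus $G$ combined with (1.1). The law of the responses given the predictors involves only $(\alpha,\beta,\sigma^2)$. This proves i).

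The loss (7.1) involves no other parameter, so the two analyses have the same Bayes estimator. Its Bayes risk is at most $p+1$, the risk of least squares. By strict convexity it is unique up to null sets, and all the sampling distributions have the same null sets. It is therefore admissible. ∎

Part ii) needs an argument because admissibility for each fixed design need not survive when the design is random (Brown, 1990).

Part i) covers the estimator of Lin and Bodo (1973). Take $g=(1-\lambda)/\lambda$, and let $G$ be $d\alpha\,\sigma^{-2}d\sigma^2\,\lambda^{-a}d\lambda$ on $0<\lambda<1$, with $a<\frac p2+1$. The posterior mean of $\beta$ in the conditional analysis is their estimator (5.5). For $n>p$ it is therefore the posterior mean under the data-free, though improper, prior $\Pi_G$.

Every existence statement in Sections 4–6 is met by a prior with $K-I$ nonnegative definite, so Lemma 7.2 applies to each. Conversely, suppose a proper prior on all the parameters gives $Q(\cdot\mid A)$ as the law of $\theta$ given the predictors. Then its marginal for $(\theta,K)$ realizes $Q$. Nothing was lost, therefore, by omitting the means in Section 2.

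## 8. Concluding Remarks.

Realization requires prior dependence between $\beta$ and $\Sigma_{22}$. If the two were independent, the design would carry no information about $\beta$. The factorization by which Lin and Bodo pass from the posterior mean to the Bayes rule for Stein's loss $(\hat\beta-\beta)'\Sigma_{22}(\hat\beta-\beta)/\sigma^2$ is consequently not available under $\Pi_G$. We make no claim of optimality for that loss. The realizing priors also depend on $n$, so our results do not address optional stopping.

Two cases are left open.

- For $n\ge2p$, we have not decided which laws in $\mathcal T_\ell$ lying outside every $\mathcal T_k$, $k<\ell$, are realizable. Theorem 5.1 iv) shows that $\chi^2_\ell$ is not.
- For the list of all subsets of the predictors, $n>p$ is necessary by Theorem 4.4, and $n\ge2p$ is sufficient by Theorem 6.1. The exact threshold for this finite list remains to be found.
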